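# Direct Classification in Logarithmic Memory: The Optimal Exponent for Linear Boundaries and Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We learn where an unknown function lies below a threshold from $N$ noisy measurements. Suppose that this region is a halfspace in a fixed dimension $d$, that the features have a bounded density on the unit cube, and that the training weights have bounded conditional second moment. No smoothness or noise margin is assumed. We give a one-pass learner that keeps $O(\log N)$ bits, performs $O(N\log N)$ real operations, and has excess weighted risk $O(N^{-1/4}\sqrt{\log N})$. The constants depend on $d$, but the exponent does not. For $d\ge3$, no one-pass learner with $N^{o(1)}$ bits has a better exponent. If the region need not be a halfspace, the best exponent that such learners attain against linear classifiers is $1/(d+1)$.

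## 1 Introduction

We study the classification problem posed by Brown [3]. A learner receives $N$ i.i.d. pairs $(\phi_i,\mu_i)$ of a feature $\phi\in[0,1]^d$ and a measurement $\mu$. The property of interest is $p(\phi)=E[\beta(\mu)|\phi]/E[\alpha(\mu)|\phi]$, for known functions $\alpha>0$ and $\beta$. The task is to output $+1$ where $p(\phi)<\tau$ and $-1$ elsewhere. Put

$$y=\alpha(\mu)\tau-\beta(\mu),\qquad w=|y|,\qquad o=\operatorname{sign}(y),\qquad e(\phi)=E[y|\phi]. \tag{1}$$

The sign of $e$ is that of $\tau-p$. The desired classifier therefore minimizes the weighted error $J(C)=E[w\,1\{C(\phi)\ne o\}]$.

For $\theta\in R^{d+1}$, let $u_\theta(\phi)=\theta\cdot(\phi,1)$. The linear classifier $C(\phi;\theta)$ is $+1$ if $u_\theta(\phi)\ge0$ and $-1$ otherwise. We use three conditions.

- **(R)** Linear classifiers are *representative*: for some $\theta^*\neq0$, $e(\phi)u_{\theta^*}(\phi)\ge0$ almost surely.
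- **(D)** The features have an unknown density $f\le B$ on the cube, where $B\ge1$ is known.
- **(V)** The weights satisfy $E[w^2|\phi]\le1$.

The *risk* $R(C)$ is $J(C)$ minus the infimum of $J$ over the family of classifiers. This is the linear family unless we say otherwise. Under (R) and (D),

$$R(C)=E\big[\,|e(\phi)|\,1\{C(\phi)e(\phi)<0\}\big]. \tag{2}$$

The dimension is fixed throughout, and constants in $O(\cdot)$ may depend on it.

Brown's argument for classifying directly is economy. A boundary has few parameters, however complicated $p$ may be. But his learner stores the whole data set, and the search for the minimum of the objective is left open. We ask whether the economy can extend to the learner.

An *$m$-bit learner* reads each sample once and, between samples, keeps one of at most $2^m$ states. Its update may be any function of the state, the sample, the time and independent random bits. Its output is determined by the final state and those random bits. Writing a linear classifier to polynomial accuracy already takes of order $\log N$ bits, so a learner with $O(\log N)$ bits is within a constant factor of the size of its output.

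Earlier work offers two approaches. The first minimizes the empirical objective, as in [3] and in maximum score estimation [11]. This has risk $O(N^{-1/2})$ and does not use (R). However, the fastest method we know for approximating the minimum within $\epsilon$ takes time about $\epsilon^{-d}$ [12].

The second approach uses (R) together with a Massart or Tsybakov condition, which keeps $e$ away from zero. This leads to efficient learners for well-behaved features [6], but it constrains the very function that direct classification leaves unmodeled. The closest result without such a condition is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [7]. For Gaussian features their learner takes time $O_\epsilon(1)\,d^{O(\log(1/\epsilon))}$. They also give statistical-query evidence against any time bound that is polynomial in both $d$ and $1/\epsilon$. We know of no earlier learner without a noise condition whose exponent of $1/\epsilon$ is independent of $d$, even for uniform or Gaussian features and unlimited memory.

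Lower bounds on memory have been developed for parities and other finite learning problems [9, 13, 15, 16], and for very weak correlations [5]. We need a bound with the exact exponent for signals that are far from orthogonal, and we prove one.

This paper shows that under (R), (D) and (V), about $\epsilon^{-4}$ samples and operations and $O(\log(1/\epsilon))$ bits give risk $\epsilon$ in every fixed dimension. For $d\ge3$ the exponent 4 is optimal among learners with $N^{o(1)}$ bits. For such learners the exponent must grow with $d$ if (R) is dropped, if (D) is dropped, or if the halfspace is replaced by an intersection of two halfspaces.

## 2 Evidence in a Single Cell

This section considers one small region of the feature space. We show that a few averages detect any substantial signal there, however rough $p$ may be.

Assume (R), (D) and (V), and write $u^*=u_{\theta^*}$. Let $F=ef$ on the cube and $F=0$ outside it. After a change on a null set, $|F|\le B$ and $Fu^*\ge0$ everywhere, and $F=0$ wherever $u^*=0$. The integral $\int FT$ equals $E[yT(\phi)]$, so it can be estimated by an average.

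A *box* is a nondegenerate affine image of $[0,1]^d$. A box $P$ has volume $|P|$ and coordinates $t_1,\dots,t_d\in[0,1]$. Let $u=u_0+\sum_i u_it_i$ be a nonzero affine function. Write $\|u\|=\max_P|u|$, and let $\omega=\sum_{i\ge1}|u_i|$ be its oscillation on $P$. If $\omega>0$, integrating first along the coordinate with the largest $|u_i|$ gives, for every interval $I$,

$$|\{\phi\in P:u(\phi)\in I\}|\le d\,|I|\,|P|/\omega. \tag{3}$$

It follows that for all $s>0$,

$$|\{\phi\in P:|u(\phi)|\le s\|u\|\}|\le4ds|P|. \tag{4}$$

Indeed, if $\omega\ge\|u\|/2$ this follows from (3). Otherwise the set is empty for $s\le1/2$, and the bound is trivial for $s>1/2$.

The *moments* of a function $G$ on $P$ are the $2d$ numbers $\int_PG\,t_i$ and $\int_PG\,(1-t_i)$.

**Lemma 1** *Suppose that $|G|\le B$ and $Gu\ge0$ for a nonzero affine $u$. If every moment of $G$ on $P$ is at most $\eta$ in absolute value, then $\int_P|G|\le8\sqrt{dB|P|\eta}$.*

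*Proof.* We have $|\int_PG|\le2\eta$, $|u_0|\le\|u\|$ and $\omega\le2\|u\|$. Hence $\int_P|G||u|=\int_PGu\le4\eta\|u\|$. Splitting $P$ at $|u|=s\|u\|$ and using (4) gives $\int_P|G|\le4dB|P|s+4\eta/s$. Now minimize over $s$. ∎

A positive moment proves that a cell holds positive signal, and a negative moment proves that it holds negative signal. By Lemma 1, small moments prove that it holds little of either. One difficulty remains: negative signal can conceal positive signal in the same cell. The next section shows that there are few places where this can happen.

## 3 Classification over the Whole Cube

This section turns the test on a cell into a learner. We first search for positive signal, then use the search to correct a classifier, and finally ask whether the result can be improved.

Divide a box into cells and mark those that are proved to hold negative signal. Every marked cell reaches the negative side of the unknown hyperplane. So the positive side cuts only a thin piece from the convex hull of the marked cells, and the signal concealed in those cells lies in that piece.

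A *cap* of a convex body is its intersection with a closed halfspace. The cube has about $v^{-d}$ essentially different slabs of volume $v$, but a given convex body has far fewer caps.

**Lemma 2** *There is an $A=A(d)\ge1$ with the following property. For every convex body $K\subset[0,1]^d$ and every $0<v\le1$, there are at most $A/v$ boxes of volume $Av$ such that each cap of $K$ of volume at most $v$ lies in one of them.*

This is a form of the economic cap covering theorem of Bárány and Larman [1]; see also [2]. Appendix A includes a proof by the usual method of Macbeath regions.

Fix an integer $k$ such that $\rho=Ad/k\le1/(32A^2)$. Divide the unit cube into $k^d$ equal cells. For each nonempty set of cells, apply Lemma 2 to its convex hull with $v=d/k$. This gives a finite table that depends only on $d$. Through box coordinates, the table assigns *children* to any box with a set of marked cells. There are at most $A^2/\rho$ children, and each has $\rho$ times the volume of the parent. Children may extend beyond the parent. A box with no marked cell has no children.

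Let $G=\sigma F1_S$, where the sign $\sigma$ and the measurable set $S$ are known. For $0<\epsilon\le1/2$, put

$$\eta_j=\frac{4^{-j}\epsilon^2}{3072\,d\,k^dB\rho^j}. \tag{5}$$

The *search* proceeds depth first from the unit cube, which has depth 0. At a box of depth $j$ it takes four steps.

1. From fresh samples, estimate to within $\eta_j$ all moments of $G$ on the $k^d$ cells of the box.
2. If some estimate exceeds $2\eta_j$, *report* and stop.
3. Otherwise, mark each cell that has an estimate below $-2\eta_j$.
4. If $B\rho^{j+1}>\epsilon/2$, visit the children.

Write $G_+=\max(G,0)$.

**Theorem 1** *Assume (R), (D) and (V), and let $0<\epsilon,\delta\le1/2$. The search can be run with $O(B^2\epsilon^{-4}\log(1/\delta))$ samples and $O(\log(B/\epsilon\delta))$ bits so that the following holds with probability at least $1-\delta$. If it reports, then $\int G_+>\eta_0$. If it does not, then $\int G_+<\epsilon$.*

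To learn, we keep an ellipsoid of parameters and search for signal on which the classifier at its center errs. Learning from certificates of error is an idea used in [4, 6]. In our case a report does not identify a misclassified point. We therefore split the features into a constant number of groups, within each of which all points give nearly the same cut of the ellipsoid. It is then enough to know which group holds an error.

**Theorem 2** *Assume (R), (D) and (V), and let $0<\epsilon,\delta\le1/2$. There is a one-pass learner that outputs, with probability at least $1-\delta$, a linear classifier of risk at most $\epsilon$. It uses*

$$O\big(B^2\epsilon^{-4}\log^2(B/\epsilon\delta)\big)\ \text{samples}\qquad\text{and}\qquad O\big(\log(B/\epsilon\delta)\big)\ \text{bits},$$

*and performs $O(\log(B/\epsilon\delta))$ operations on real numbers per sample. In particular, for fixed $B$, $N$ samples and $O(\log N)$ bits give expected risk $O(N^{-1/4}\sqrt{\log N})$.*

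The operations are arithmetic, comparison and rounding. Theorems 1 and 2 are proved in Appendix A.

The next theorem shows that the exponent is optimal and that the structural conditions are needed. A *slab* classifier is positive exactly between two parallel hyperplanes.

**Theorem 3** *Let $d\ge2$, let $N$ be sufficiently large, and let $m\ge\log N$. There is a $c=c(d)>0$ such that every $m$-bit learner, whatever classifiers it may output, has expected risk at least*

$$\frac{c\,N^{-1/(r+1)}}{m\log N} \tag{6}$$

*on some problem with $y=\pm1$, in each of these settings:*

*(a) the features are uniform, (R) holds, and $r=\min(d,3)$;*

*(b) the features are uniform, (R) is not required, and $r=d$;*

*(c) the features are uniform, the family consists of slabs and contains an optimal classifier, and $r=d$;*

*(d) (R) holds, (D) is not required, and $r\ge2$ is any integer with $r(r+3)/2\le d$.*

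This is proved in Appendix B. Part (b), and part (a) in low dimension, are matched by a search over nets, given in Appendix A.

**Theorem 4** *Assume only (D) and (V), with $B$ fixed. A one-pass learner with $O(\log^2N)$ bits has expected risk $O\big((\log^4N/N)^{1/(d+1)}\big)$.*

Now fix $B$, and allow any memory between a sufficiently large multiple of $\log^2N$ and $N^{o(1)}$. Under (D) and (V), the minimax expected risk is $N^{-\kappa+o(1)}$, with $\kappa$ as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| With (R) | $1/2$ | $1/3$ | $1/4$ | $1/4$ |
| Without (R) | $1/2$ | $1/3$ | $1/4$ | $1/(d+1)$ |

The lower bound for $d=1$ is the usual two-point bound with $e\equiv\pm c/\sqrt N$. With unlimited memory every entry would be $1/2$. So representativeness, which does not change the unrestricted rate, is what protects the exponent of a small learner from the dimension.

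## 4 Application

This section interprets the results for the packet network of [3]. The feature records the load from each of $d$ traffic classes. A measurement $\mu=(s,T)$ says that $s$ of $T$ packets were lost, and $y=\tau T-s$ up to a fixed scale chosen to give (V).

Condition (R) says that the loss guarantee is met when a weighted sum of the loads is below a capacity. The weights and the capacity are unknown. The loss rate need not be a function of that sum, nor be monotone or continuous. The risk (2) counts the losses above the allowance in wrongly admitted states, plus the unused allowance in wrongly refused states.

Suppose the monitoring samples are i.i.d. and the loads satisfy (D). By Theorem 2, a switch can then learn the admission region without keeping its monitoring records. It needs a fixed number of counters and a record of $O(\log N)$ past decisions. For every $t>0$, the probability of a wrong decision is at most $P\{|e(\phi)|\le t\}+R(C)/t$. So the learner is consistent in the sense of [3] whenever $p(\phi)\ne\tau$ almost surely.

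Unbounded features can also be handled. The proof of Theorem 2 uses (D) and (V) only through the facts that $Ey^2\le1$, that $|F|\le B$, and that $F$ vanishes outside the cube. Suppose (R) and (V) hold with standard Gaussian or other isotropic log-concave features. Set $y=0$ outside a cube of side $O(\log(1/\epsilon))$, which changes the risk by at most $\epsilon$, and rescale. Then $B=O(\log^d(1/\epsilon))$, and the cost is still $\epsilon^{-4}$ up to logarithms.

## 5 Conclusion

With a representative linear classifier, a bounded feature density and bounded second moments, indirect data can be classified by a learner whose size is within a constant factor of the classifier's. The optimal exponent for small learners falls to $1/4$ in dimension three and stays there. Our constants grow faster than exponentially with $d$, so the method as given is not practical in high dimension. Reducing them, and closing the logarithmic gaps, remain open.

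## A Appendix: Accuracy of the Learners

### A.1 Proof of Lemma 2

We use two classical facts [14]. By John's theorem, a convex body lies in a box with $O(1)$ times its volume. By Minkowski's theorem, a convex body $Z$ with centroid $z$ satisfies $z-Z\subset d(Z-z)$.

If $|K|\le v$, one box suffices. Otherwise, by sliding hyperplanes, we need only cover the caps of volume exactly $v$. For such a cap $Z$ with centroid $z$, put $S=\frac12[(Z-z)\cap(z-Z)]$. This set is convex and symmetric, and

$$z+2S\subset Z\subset z+2dS,\qquad v/(2d)^d\le|S|\le v.$$

Choose a maximal family of such caps $Z_i$ for which the sets $z_i+S_i$ are disjoint. It has at most $(2d)^d/v$ members. For any cap $Z$ of volume $v$, there are then an index $i$ and a point $q\in(z+S)\cap(z_i+S_i)$.

Let $Y=(K-q)\cap(q-K)$. Since $q+S\subset z+2S\subset K$, we have $S\subset Y$. Likewise $S_i\subset Y$. Since $q\in Z$, at least half of the symmetric body $q+Y$ lies in $Z$. Hence $|Y|\le2v$.

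Let $x\in Y$ have norm $\lambda>0$ in the norm with unit ball $S_i$. Consider the sets $(S_i+tx)/2$ for $t=-1,-1+2/\lambda,\dots$, with $t\le1$. There are more than $\lambda$ of them, they lie in $Y$, and their interiors are disjoint. Comparing volumes gives $\lambda\le\lambda_0=2(4d)^d$. Thus $S\subset\lambda_0S_i$, and

$$Z\subset q+(2d+1)S\subset z_i+\big(1+(2d+1)\lambda_0\big)S_i.$$

The last set depends only on $i$ and has volume $O(v)$. Enclose it in a box of volume $Av$. ∎

### A.2 Proof of Theorem 1

**Estimates.** Let a variable have second moment at most $s^2$. Its mean can be estimated to within $\eta$, with failure probability $\delta'\le1/2$, from

$$O\big(1+s^2\eta^{-2}\log(1/\delta')\big) \tag{7}$$

samples. Clip each value to $[-4s^2/\eta,4s^2/\eta]$, which moves the mean by at most $\eta/4$. Bernstein's inequality bounds the error of the clipped average by $\eta/2$. Rounding each term to a multiple of $\eta/2$ adds at most $\eta/4$, and lets one integer counter hold the sum. For the moments of $G$ we can take $s=1$.

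**Resources.** There are at most $(A^2/\rho)^j$ boxes at depth $j$, each of volume $\rho^j$. At every visited depth $\eta_0\le\eta_j\le1$, because $4\rho\le1$ and $B\rho^j>\epsilon/2$. Give each estimate at depth $j$ the failure probability $\delta\,2^{-j-1}(\rho/A^2)^j/(2dk^d)$. The samples are fresh, so all estimates are accurate with probability at least $1-\delta$. By (5) and (7), the number of samples is

$$O\Big(B^2\epsilon^{-4}\log(1/\delta)\sum_{j\ge0}(j+1)(16A^2\rho)^j\Big).$$

The sum is bounded because $16A^2\rho\le1/2$.

For each box on the current path, the search stores the set of marked cells and the index of a child. This is $O(1)$ bits for each of $O(\log(B/\epsilon))$ levels, and it determines the current box. The search also keeps $O(1)$ counters of $O(\log(B/\epsilon\delta))$ bits.

**Correctness.** Suppose that all estimates are accurate. A report means that some moment exceeds $\eta_j\ge\eta_0$. The test functions take values in $[0,1]$, so $\int G_+>\eta_0$.

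Suppose instead that there is no report and that $\int G_+\ge\epsilon$. Put $u=\sigma u^*$, so that $Gu\ge0$. We show by induction that at every depth $j$ the search visits a box $P_j$ with

$$\int_{P_j}G_+\ge\epsilon/2+2^{-j-1}\epsilon. \tag{8}$$

This is a contradiction, since the depth of the search is finite.

The unit cube satisfies (8) with $j=0$. Given $P_j$, each unmarked cell has all moments at most $3\eta_j$ in absolute value. By Lemma 1 and (5), the integral of $|G|$ over the unmarked cells is at most

$$k^d\cdot8\sqrt{3dB\rho^jk^{-d}\eta_j}=2^{-j-2}\epsilon.$$

Let $K$ be the convex hull of the marked cells. The integral of $G_+$ over the cap $K\cap\{u\ge0\}$ is then at least $\epsilon/2+2^{-j-2}\epsilon$.

Each marked cell has a negative moment, so it contains a point where $u<0$. Thus $u$ takes both signs on $P_j$, and its oscillation $\omega$ there is positive. Its oscillation on a cell is $\omega/k$. Hence $u\le\omega/k$ on every marked cell, and by convexity on $K$. By (3), the cap has volume at most $(d/k)|P_j|$.

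The cap therefore lies in a child $P_{j+1}$, which satisfies (8). This child is visited because $B\rho^{j+1}\ge\int_{P_{j+1}}G_+>\epsilon/2$. ∎

### A.3 Proof of Theorem 2

Let $n=d+1$. We use the shallow-cut lemma of the ellipsoid method [10]. For each unit vector $\xi\in R^n$, the set

$$\{z:|z|\le1,\ z\cdot\xi\ge-1/(2n)\}$$

lies in an ellipsoid $E_\xi$ whose volume is at most $1-c$ times that of the unit ball, where $c=c(n)>0$.

**The learner.** Fix a $1/(2n)$-net $\xi_1,\dots,\xi_q$ of the unit sphere. The learner keeps an ellipsoid $\{\theta+Lz:|z|\le1\}$, initially the ball of radius 4 about the origin. In each round it assigns a feature $\phi$ to the net vector nearest to the direction of $L^{\mathsf T}(\phi,1)$, breaking ties by index. For $\sigma=\pm1$, let $S_{i,\sigma}$ be the set of features assigned to $\xi_i$ for which $C(\phi;\theta)=-\sigma$. By (2),

$$R(C(\cdot\,;\theta))=\sum_{i,\sigma}\int(\sigma F1_{S_{i,\sigma}})_+. \tag{9}$$

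Run the search on each of these $2q$ functions, with accuracy $\epsilon/(2q)$ and the corresponding $\eta_0$. If no search reports, output $\theta$. If the search for $(i,\sigma)$ reports, replace the ellipsoid by $\theta+LE_{\sigma\xi_i}$ and start a new round.

**Correctness.** Suppose every search satisfies the conclusion of Theorem 1. By (9), any output has risk at most $\epsilon$. It remains to bound the number of rounds.

Scale $\theta^*$ so that $\|u^*\|=1$ on the cube. Then $|\theta^*|\le3$. Put $s=\eta_0/(4dB)$. We claim that the ellipsoid always contains the ball of radius $s/\sqrt n$ about $\theta^*$. This holds initially.

After a report for $(i,\sigma)$, the part of $S_{i,\sigma}$ in the cube on which $\sigma u^*>0$ has volume greater than $\eta_0/B$. By (4), it contains a point $\phi$ with $\sigma u^*(\phi)>s$. For every $\theta'=\theta+Lz$ in the ball,

$$\sigma u_{\theta'}(\phi)>0\ge\sigma u_\theta(\phi).$$

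Hence $\sigma z\cdot L^{\mathsf T}(\phi,1)>0$. Since $|z|\le1$, this gives $z\cdot\sigma\xi_i\ge-1/(2n)$, which proves the claim.

The volume falls by a constant factor in each round, so there are $O(\log(B/\epsilon))$ rounds. Stop after that many in any case, and divide $\delta$ equally among the searches. The sample bound follows.

**Resources.** The ellipsoid is determined by the list of past reports $(i,\sigma)$, which takes $O(1)$ bits per round. At each sample, the ellipsoid and the current box can be recomputed from the stored indices by $O(\log(B/\epsilon))$ compositions of tabulated affine maps. This gives the bounds on memory and operations. For the expected risk, take $\delta=\epsilon$ and use $R\le1$. ∎

### A.4 Proof of Theorem 4

A unit vector $\theta$ has $\|u_\theta\|\ge1/3$ on the cube. By (4), the classifiers of two unit vectors at distance $s$ differ with probability $O(s)$.

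For $1\le j\le h$, take a $2^{-j}$-net of the unit sphere with $O(2^{jd})$ points, and add an arbitrary unit vector as a root at level 0. Join each point to a nearest point of the previous level. Choose $h$ with $2^h=O(1/\epsilon)$ so that some point of level $h$ has risk at most $\epsilon/2$.

Traverse this tree depth first. On each edge, estimate the change in $J$ to within $\epsilon/(4h)$ from fresh samples. Keep the estimates on the current path, and keep the point of level $h$ with the smallest estimated total so far. This takes $O(\log^2(1/\epsilon))$ bits. If all estimates are accurate, the final point has risk at most $\epsilon$.

On an edge at level $j$, the variable being averaged is $y(C-C')/2$, whose second moment is $O(2^{-j})$. By (7), a total failure probability $\epsilon$ needs

$$O\Big(\sum_{j\le h}2^{j(d-1)}h^3\epsilon^{-2}\Big)=O\big(\epsilon^{-(d+1)}\log^4(1/\epsilon)\big)$$

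samples. ∎

## B Appendix: Limits of Small Learners

This appendix proves Theorem 3. We first give conditions under which a small learner cannot tell a weak signal from noise. We then build such signals along hyperplanes.

### B.1 Weak signals

**Lemma 3** *Let $Q$ be a distribution of one sample $z$, and let $P_x=(1+\psi_x)Q$ be $M$ further distributions. Suppose $\psi_x=\psi_x^0+\psi_x^1$, where both parts have mean zero under $Q$ and*

$$E_Q(\psi_x^0)^2\le\chi,\qquad|\psi_x^1|\le b,\qquad E_Q\Big(\sum_xh_x\psi_x^1\Big)^2\le\gamma\|h\|_2^2\quad\text{for all }h\in R^M.$$

*Let $\ell=\lfloor\log_2N\rfloor+1$, $m\ge2\ell$ and $0<\delta\le1$. For a deterministic $m$-bit learner, the total variation distance between the laws of its final state under $P_x$ and under $Q$, averaged over $x$, is at most*

$$\delta+O_\delta\Big(mb\ell+\sqrt{\ell^3N(\chi+m\gamma/M)}\Big). \tag{10}$$

Stopping a computation once it knows too much about $x$ is an idea of Raz [13]. We group the stopping times in a binary hierarchy, so that summing over them costs only logarithms.

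*Proof.* All expectations are under $Q$. Let $V_t$ be the state after $t$ samples. In the first three steps we fix $x$ and omit it from the notation. Put $W_t=\prod_{i\le t}(1+\psi(z_i))$, $\Lambda=1+\delta$ and $H=4\ell/\delta$.

**First stopping rule.** Starting from $I_0=1$, define

$$D_t=1\{E[W_tI_{t-1}|V_t]>\Lambda\},\qquad I_t=I_{t-1}(1-D_t).$$

Then $D_t$ is a function of $V_t$, and $E[W_tI_t|V_t]\le\Lambda$. The probability of stopping under $P_x$ is

$$\pi=\sum_tE[W_tI_{t-1}D_t]\ge\Lambda\sum_tED_t. \tag{11}$$

Every set $U$ of final states has $P_x(U)\le\pi+\Lambda Q(U)$. So the total variation distance is at most $\delta+\pi$.

**Second stopping rule.** For $1\le t\le N$, let $n_t$ be the largest power of two dividing $t$, and call $t^-=t-n_t$ the parent of $t$. This defines a tree with root 0 and depth at most $\ell$, and $\sum_tn_t\le\ell N$.

Let $Y_t$ be the conditional expectation, given $V_t$, of the sum of $D_i$ over $t$ and its descendants. By (11),

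$$\sum_tEY_t\le\ell\pi/\Lambda. \tag{12}$$

Put

$$K_t=(1-D_t)1\{Y_t\le H\},\qquad I'_t=\prod_{i\le t}K_i,\qquad L_t=E[W_tI'_t|V_t].$$

Since $I'_t\le I_t$, we have $0\le L_t\le2$. Let $\pi'=\sum_tE[W_tI'_{t-1}D_t]$. At the first time with $K_t=0$, either $D_t=1$, or else $I_t=1$ and $Y_t>H$. Therefore

$$\pi\le\pi'+\Lambda\sum_tQ\{Y_t>H\}\le\pi'+\delta\pi/4. \tag{13}$$

**Telescoping.** Define, from the leaves upward,

$$h_t=D_t+K_t\sum_{j:\,j^-=t}E[h_j|V_t].$$

This is a function of $V_t$. Induction and the Markov property give $0\le h_t\le Y_t$. The factor $K_t$ then gives $h_t\le H$.

For $t^-<i\le t$, the product $\psi(z_i)h_t$ depends on the first $i-1$ samples only through $V_{i-1}$. Hence

$$E[W_iI'_{i-1}h_t]=E[W_{i-1}I'_{i-1}h_t]+E[L_{i-1}\psi(z_i)h_t].$$

Since $I'$ is nonincreasing, these identities chain to give

$$E[W_tI'_{t-1}h_t]\le E[W_{t^-}I'_{t^-}h_t]+\Delta_t,\qquad\Delta_t=\sum_{t^-<i\le t}E[L_{i-1}\psi(z_i)h_t].$$

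By the definition of $h_t$, the left side equals $E[W_tI'_{t-1}D_t]+\sum_{j^-=t}E[W_tI'_th_j]$. Sum over $t$ and cancel the common terms. This leaves

$$\pi'\le\sum_{t^-=0}Eh_t+\sum_t\Delta_t\le\pi/\Lambda+\sum_t\Delta_t.$$

With (13) and $1-1/\Lambda\ge\delta/2$, we obtain

$$\delta\pi/4\le\sum_t\Delta_t. \tag{14}$$

**Summing over $x$.** Now regard $h_t$ as a vector in $[0,H]^M$. It takes at most $2^m$ values. By (12) and the Cauchy–Schwarz inequality,

$$\sum_tE\|h_t\|_1\le\ell M,\qquad\sum_t\sqrt{n_tE\|h_t\|_2^2}\le\ell\sqrt{HNM}. \tag{15}$$

Write $\sum_x\Delta_t(x)=\Delta_t^0+\Delta_t^1$ according to the two parts of $\psi_x$. For each $x$, the sum $\sum_{t^-<i\le t}L_{i-1}(x)\psi_x^0(z_i)$ is a martingale sum with second moment at most $4n_t\chi$. So

$$\Delta_t^0\le2\sqrt{M\chi\,n_tE\|h_t\|_2^2}. \tag{16}$$

For a fixed nonzero vector $h$, put

$$S(h)=\sum_{t^-<i\le t}\sum_xh_xL_{i-1}(x)\psi_x^1(z_i),\qquad s(h)=2b\|h\|_1+2\sqrt{n_t\gamma/m}\,\|h\|_2.$$

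The martingale increments of $S(h)/s(h)$ are bounded by 1 and have conditional variance at most $m/n_t$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get $E\exp(S(h)/s(h))\le\exp(m)$.

Let $Z$ be the maximum of $S(h)/s(h)$ over the possible nonzero values of $h_t$. Then $E\exp(Z)\le\exp(2m)$, so $E(Z-3m)_+\le\exp(-m)$. It follows that

$$\Delta_t^1=ES(h_t)\le3m\,Es(h_t)+2H\exp(-m)\big(bM+\sqrt{N\gamma M/m}\big). \tag{17}$$

Sum (16) and (17) over $t$, using (15) and $N\exp(-m)\le1/\ell$. Substituting in (14) and dividing by $M$ bounds the average of $\pi$ by the second term of (10). ∎

### B.2 Signals along hyperplanes

Write $\phi=(\phi',\phi_d)$. For small $a>0$, let $x=(x',x_d)$ range over $\{0,\dots,\lfloor1/(4da)\rfloor\}^d$. The number $M$ of indices is of order $a^{-d}$. Put

$$u_x(\phi)=\phi_d-\tfrac14-a(x'\cdot\phi'+x_d),\qquad g_x(\phi)=g(u_x(\phi)/a),$$

where $g$ is a fixed smooth function with compact support in $(-1,1)$. For each $\phi'\in[0,1]^{d-1}$, the support of $g_x(\phi',\cdot)$ lies in $(0,1)$. Hiding a profile with vanishing moments along an unknown direction is familiar from [8].

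**Lemma 4** *Suppose $|\hat g(\lambda)|^2=O(|\lambda|^{r-1})$, where $2\le r\le d$. For each $\nu>0$ there is a splitting $g_x=g_x^0+g_x^1$ such that, with integrals over the cube,*

$$\int(g_x^0)^2=O(a\nu^r),\qquad|g_x^1|=O(1),\qquad\int\Big(\sum_xh_xg_x^1\Big)^2=O(a\nu^{r-d})\|h\|_2^2.$$

*Proof.* Split $g=g^0+g^1$ into the frequencies $|\lambda|\le\nu$ and $|\lambda|>\nu$, and split $g_x$ accordingly. We may extend the integrals to all $\phi_d\in R$. The first bound follows from Plancherel's identity, and the second from $\int|\hat g|<\infty$.

For the third, let $\hat h(\zeta)=\sum_xh_x\exp(-i\zeta\cdot x)$. This function is $2\pi$-periodic in each coordinate, and $|\hat h|^2$ has integral $(2\pi)^d\|h\|_2^2$ over a period cell. Apply Plancherel's identity in $\phi_d$ and substitute $\zeta'=\lambda\phi'$. The integral becomes

$$\frac a{2\pi}\int_{|\lambda|>\nu}|\hat g(\lambda)|^2|\lambda|^{1-d}\int_{\lambda[0,1]^{d-1}}|\hat h(\zeta',\lambda)|^2\,d\zeta'\,d\lambda.$$

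The region $\nu<|\lambda|\le1$ meets $O(1)$ period cells, and the weight there is $O(\nu^{r-d})$. For $j\ge1$, the region $j<|\lambda|\le j+1$ meets $O(j^{d-1})$ cells, while $\hat g$ decays faster than any power. Summing these contributions gives the bound. ∎

### B.3 Proof of Theorem 3

Increasing $m$ by a constant factor, we may assume $m\ge2\ell$. Put $a=N^{-1/(r+1)}$ and $b=c_0/(m\ell)$, where $c_0$ is a small constant.

Under $Q$, let $\phi$ be uniform and let $y=\pm1$ have constant conditional mean $e_0$. Under $P_x$, let $\phi$ be uniform and let the conditional mean be $e_x=e_0+bg_x$. These are problems of the form (1), with one Bernoulli trial per measurement, $\tau=1/2$, $\alpha=2$ and $\beta(\mu)=2\mu$.

**The profiles.** For (a), take $e_0=0$ and a nonzero odd $g$ with $tg(t)\ge0$. Then $e_xu_x\ge0$, so (R) holds. Since $\hat g(0)=0$, Lemma 4 applies with $r=\min(d,3)$.

For (b) and (c), start from a narrow unimodal bump of height 2 at the origin. Cancel its moments of orders $0,\dots,d-1$ with a combination of $d$ fixed smooth functions supported in $(1/2,1)$. If the bump is narrow enough, the correction is less than 1 in absolute value. For the resulting $g$, the set $\{g>1\}$ is a nonempty interval, and Lemma 4 applies with $r=d$.

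For (b), take $e_0=0$. As $g\ne0$ and $\int g=0$, the integral of $g$ over some half-line is positive. For (c), take $e_0=-b$, so that $\{e_x>0\}$ is a slab.

In each case the family contains a classifier whose positive set $S_x$ has $\int_{S_x}e_x=c_1ab$, where $c_1>0$ depends only on $g$. Since $e_0\le0$, any classifier with positive set $S$ has risk at least

$$c_1ab-b\int_Sg_x. \tag{18}$$

**The state reveals little.** We bound the risk averaged over $x$, so we may fix the learner's random bits. Here $\psi_x=b\,y\,g_x(\phi)/(1+ye_0)$. Under $Q$, the factor $y/(1+ye_0)$ is bounded and has conditional mean zero given $\phi$. So the splitting in Lemma 4 gives a splitting as in Lemma 3, with $|\psi_x^1|=O(b)$. Taking $\nu=am^{1/d}$ gives

$$\chi+m\gamma/M=O(b^2a^{r+1}m^{r/d})=O(b^2m/N).$$

By (10), the average total variation distance is at most $\delta+O_\delta(c_0)$. This is at most $2\delta$ when $c_0$ is small enough.

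**A fixed classifier gains little.** Apply Lemma 4 again, now with $\nu=a$. By duality, its third bound gives $\sum_x(\int_Sg_x^1)^2=O(a^{1+r-d})$ for every measurable $S$ in the cube. Together with the first bound, this yields

$$\frac1M\sum_x\Big(\int_Sg_x\Big)^2=O(a^{r+1})=O(a^3).$$

Let $\hat S$ be the positive set of the learner's output. Under $Q$ its law does not depend on $x$. Also $|\int_Sg_x|\le a\int|g|$ for every $S$. Therefore

$$\frac1M\sum_xE_{P_x}\int_{\hat S}g_x\le O(a^{3/2})+4\delta a\int|g|.$$

For small $\delta$ and large $N$, this is at most $c_1a/2$. By (18), some $x$ has expected risk at least $c_1ab/2$. This proves (a), (b) and (c).

In (a) we have $p=\tau$ outside a strip. Adding an arbitrarily small multiple of $\operatorname{sign}(u_x)$ to $e_x$ removes these ties and changes the expected risk arbitrarily little. So the bound does not depend on how ties are classified.

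For (d), take the problems of (c) in dimension $r$. Map each feature to its $r(r+3)/2$ monomials of degrees one and two, padded with zeros. A slab is the set where a quadratic polynomial is positive, so it becomes a halfspace and (R) holds. An $m$-bit learner for the new problems gives an $m$-bit learner for the old ones with the same risk. Hence (6) applies. ∎
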